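# Are We There Yet? When Optimal Transport Makes Time Conditioning Optional for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow matching model without a time input pays two irreducible costs, a coupling variance and a time-blindness gap. Helbling et al. showed that the gap is the smaller cost for low-rank Gaussian data paired independently with noise, and they recommended optimal transport (OT) to reduce the larger one. What remains once the coupling is optimal? We answer this for arbitrary data. Under quadratic OT, a single interpolant reveals the entire noise vector that produced it, even when it does not reveal the time. The squared error, summed over all $d$ coordinates, is $O(\log d)$, and this rate is sharp. Only the speed along the path can remain ambiguous. We then give a necessary and sufficient condition for dropping time: time-blind fields with dimension-free Lipschitz constants reach negligible loss per coordinate exactly when the data does not *occlude* itself, meaning that paths to data rarely pass near other data long before they end. For data on exponentially many subspaces, and for full-rank concentrated data, the whole irreducible loss is $O(1)$. Under OT for the distance cost, it is at most $1$ for every distribution of dimension below $d-1$, and one Euler step samples within Wasserstein distance $1$.

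## 1 Introduction

Flow matching [2, 3] fits a velocity field to straight paths between noise and data. The field usually receives the interpolation time as an input, yet models trained without that input perform well [4, 5]. Helbling et al. [1] separate the irreducible loss of such a model into a *coupling variance*, which time-conditioned models also pay, and a *time-blindness gap*. For spiked Gaussian data of rank $k$ in $\mathbb R^d$, they bound the ratio of the gap to the coupling variance by $O(1/(d-k))$. They conclude that effort is better spent on the coupling.

Their theorem assumes the independent coupling, so it stops applying when this advice is followed. Exact OT removes the coupling variance and leaves the gap as the entire loss. OT prevents paths from meeting at equal times, but a time-blind model is also hurt by paths that meet at different times. Moreover, the mechanism in [1] needs a subspace dominated by noise, and nonlinear data geometry is left open there.

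We show that OT supplies a different mechanism, which needs no structure in the data. Two OT paths through the same point almost always start from nearly the same noise vector. They therefore run along nearly the same ray, and can disagree only about how far to go. If they do disagree, the endpoint of the shorter path lies close to the longer path. This turns a statistical question about time into a geometric question about the data.

We make four contributions.

1. **Noise identifiability for every data distribution.** Under quadratic OT, one time-blind map recovers the noise from the interpolant with total squared error $O(\log d)$ (Theorem 1).

2. **A necessary and sufficient condition for dropping time.** Lipschitz time-blind fields reach negligible loss if and only if the data does not occlude itself (Theorem 2). Without the Lipschitz constraint, a clearance of order $\sqrt{\log d}$ suffices, on paths of length of order $\sqrt d$ (Theorem 3).

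3. **Dimension-free bounds on the whole loss.** We extend the codimension $d-k$ to nonlinear data and arbitrary couplings (Theorem 4). For the distance cost we obtain the universal bound $1$ and a one-step sampling guarantee (Theorem 5).

4. **Matching examples.** The logarithmic rate, the order of the clearance, the constant $1$ and the dimension threshold $d-1$ are all sharp (Proposition 3).

## 2 Problem Setup

**Time-blind flow matching.** Let $\gamma=\mathcal N(0,I_d)$, let $\nu$ be a data distribution with finite second moment, and let $(\varepsilon,x)\sim\pi$ be a coupling of $\gamma$ and $\nu$. Independently, draw $t$ uniformly from an interval $I\subset[0,1]$ of length at least $1/2$. Write
$$u=x-\varepsilon,\qquad z_s=\varepsilon+su,\qquad z=z_t,\qquad \mathcal L_{\rm TB}(f)=\mathbb E\|f(z)-u\|^2 .$$
The minimizer is $f^*(z)=\mathbb E[u\mid z]$, and the decomposition of [1] reads
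$$\min_f\mathcal L_{\rm TB}(f)=\underbrace{\mathbb E\,\mathrm{Var}(u\mid z,t)}_{\text{coupling variance }\mathcal C_\pi}+\underbrace{\mathbb E\,\mathrm{Var}\big(\mathbb E[u\mid z,t]\,\big|\,z\big)}_{\text{time-blindness gap }\Delta_\pi}.$$

**The reference scale.** Variances are summed over coordinates. We call a family of data distributions *normalized* if $\mathbb E\|x\|^4=O(d^2)$, in which case the zero field has loss $O(d)$. Both terms above can have this order. For example, take $\nu=\gamma$, the independent coupling and $I=[0,1]$. Symmetry gives $f^*=0$, and Gaussian conditioning gives $\mathcal C_\pi=d\int_0^1(t^2+(1-t)^2)^{-1}dt\approx1.57d$. Hence $\Delta_\pi\approx0.43d$.

**Optimal couplings.** *Quadratic OT* minimizes $\mathbb E\|u\|^2$, with minimum $W^2$. *Distance OT* minimizes $\mathbb E\|u\|$, with minimum $W_1$. The *excess cost* of a coupling is
$$\delta_\pi=\mathbb E\|u\|^2-W^2\ge0 .$$
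Under quadratic OT, $\mathcal C_\pi=0$, and the time-conditioned velocity is Lipschitz in $z$ with a constant depending only on $t\in(0,1)$ (Appendix A.1). This is the benchmark that a time-blind model has to match.

## 3 Optimal Transport Makes the Noise Identifiable

Under quadratic OT, the map $z_t\mapsto\varepsilon$ is the optimal map from the law of $z_t$ to $\gamma$. A time-blind model cannot select the right $t$. We therefore pool all times, and let $\bar T$ be the optimal map from the law of $z$ to $\gamma$. Pooling costs only a logarithm.

**Theorem 1 (Identifiability of $\varepsilon$ from $z$).** *Let $\nu$ be any data distribution. Under quadratic OT, for every $r\ge0$,*
$$\mathbb P\big(\|\bar T(z)-\varepsilon\|>1+r\big)\le5(1+W)^{1/4}e^{-r^2/16},$$
*and*
$$\mathbb E\|\bar T(z)-\varepsilon\|^2\le5\log(1+W)+58 .$$
*Under an arbitrary coupling, if $I\subset[0,1-\tau]$ with $\tau>0$, then*
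$$\mathbb E\,\mathrm{Var}(\varepsilon\mid z)\le8\log(1+W)+2(1+\delta_\pi)/\tau .$$
*(Proof in Appendix A.2.)*

The noise has total variance $d$, and for normalized data all but $O(\log d)$ of it can be read from $z$. The reason is that optimal maps onto the Gaussian must nearly agree wherever their source densities overlap. Times that are hard to tell apart therefore lead back to nearly the same noise.

Since $z-\varepsilon=tu$, knowing the noise fixes the direction of travel. The remaining uncertainty is one scalar.

**Proposition 1 (Only the Speed Is Ambiguous).** *For any data and any coupling, if $I\subset[\tau,1]$ with $\tau>0$, then*
$$0\;\le\;\mathcal C_\pi+\Delta_\pi-\mathbb E\,\mathrm{Var}\big(\|u\|\,\big|\,z\big)\;\le\;\tau^{-2}\,\mathbb E\,\mathrm{Var}(\varepsilon\mid z).$$
*In particular, for normalized data under quadratic OT, $\Delta_\pi=\mathbb E\,\mathrm{Var}(\|u\|\mid z)+O_\tau(\log d)$. (Proof in Appendix A.3.)*

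## 4 Occlusion Is the Only Obstruction to Dropping Time

### 4.1 A Necessary and Sufficient Condition

Suppose two paths leave the same point along the same ray at different speeds. Then the faster path passes through the endpoint of the slower one. The following quantity measures this effect.

**Definition 1 (Occlusion Depth).** *For a closed set $\mathcal M\subset\mathbb R^d$ and a tolerance $\lambda>0$, let*
$$D_\lambda=\sup\big\{\|x-z_r\|:\ t\le r\le1,\ \operatorname{dist}(z_r,\mathcal M)\le\lambda\big\},\qquad\sup\emptyset=0 .$$

Think of $\mathcal M$ as a set carrying most of the data. Follow the path forward from $z$ until it first comes within $\lambda$ of $\mathcal M$. Then $D_\lambda$ is the distance still left to travel.

**Theorem 2 (When Time Conditioning Is Optional).** *Let $\nu_d$ be normalized distributions on $\mathbb R^d$, with $d\to\infty$, and let $I=[0,1]$. Use quadratic OT, or any couplings with $\delta_\pi=o(d)$. The following are equivalent.*

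*(a) For every $\eta>0$ there is $\Lambda<\infty$ such that, for all large $d$, some $\Lambda$-Lipschitz field $f$ has $\mathcal L_{\rm TB}(f)\le\eta d$.*

*(b) For every $\eta>0$ there is $c>0$ such that, for all large $d$, some closed set $\mathcal M$ satisfies*
$$\mathbb P\big(x\in\mathcal M\ \text{ and }\ D_{c\sqrt d}\le\eta\sqrt d\,\big)\ge1-\eta .$$
*(Proof in Appendix B.1.)*

The only assumption on the data is the moment normalization. Condition (b) says that partly noised samples stay away from clean samples. It does not ask for low dimension, concentration or an estimator of $t$.

Theorem 2 works at the scale $\sqrt d$ of a whole path. If the field is unrestricted, Theorem 1 shows that much less clearance is needed.

**Theorem 3 (Logarithmic Clearance Suffices).** *Use quadratic OT. Let $0<\beta<1$, let $\mathcal M$ be closed with $\nu(\mathcal M)\ge1-\beta$, and put $\rho=2+8\sqrt{\log(5(1+W)^{1/4}/\beta)}$. Then*
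$$\Delta_\pi\le3\,\mathbb E D_{\rho/t}^2+3\,\mathbb E\min(\rho/t,\|u\|)^2+4\sqrt{\beta\,\mathbb E\|u\|^4}.$$
*(Proof in Appendix B.2.)*

For normalized data and $\beta=d^{-2}$, we have $\rho=O(\sqrt{\log d})$. The last two terms then total $O_\tau(\log d)$ when $I\subset[\tau,1]$, and $O(\sqrt{d\log d})$ when $I=[0,1]$.

### 4.2 The Whole Loss Is Dimension-Free for Nonlinear and Full-Rank Data

The next result needs no knowledge of the OT paths. Let $\operatorname{Sec}(\mathcal M)$ be the union of the linear spans of all pairs of points of $\mathcal M$, and set
$$\kappa=\mathbb E\operatorname{dist}\big(\varepsilon,\operatorname{Sec}(\mathcal M)\big).$$
For a $k$-dimensional subspace, $\kappa^2$ lies between $d-k-1$ and $d-k$. Thus $\kappa^2$ extends the codimension of [1] to arbitrary sets.

**Theorem 4 (Nonlinear Geometry, Any Coupling).** *Suppose that $x\in\mathcal M$ and $\|x\|\le R$ almost surely, that $\kappa>0$, and that $I\subset[\tau,1-\tau]$ with $\tau>0$. Put $\Gamma=(R+\sqrt d)^2/\kappa^2$. For every coupling,*
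$$\mathcal C_\pi+\Delta_\pi\le\frac{12\Gamma^2}{\tau^4}+\frac{8\Gamma\delta_\pi}{\tau^3},\qquad \mathbb E\,\mathrm{Var}(t\mid z)\le\frac1{\kappa^2}\Big(\frac{3\Gamma}{\tau^2}+\frac{2\delta_\pi}\tau\Big).$$
*If $R=O(\sqrt d)$ and $\mathcal M$ is a union of $e^{O(d)}$ subspaces of dimension at most $d/4$, then $\Gamma=O(1)$. (Proof in Appendix B.3.)*

This covers sparse signals and arbitrary sets of $e^{O(d)}$ points, provided their norms are $O(\sqrt d)$. Under quadratic OT, their loss is $O(1)$, and time is recovered with squared error $O(1/d)$. Independent noise behaves differently. For data on $N$ points, the minimax error for the noise level is $1/d+(\log N)^2/d^2$ up to logarithms [7], which does not vanish when $\log N\asymp d$.

For concentrated data, a short duality argument removes the need for any codimension.

**Proposition 2 (Full-Rank Data, Any Coupling).** *Let $I=[0,1]$, and suppose every $1$-Lipschitz function of $x$ has variance at most $s^2$. Then $\mathcal C_\pi+\Delta_\pi\le\delta_\pi+(1+s)^2$ for every coupling. (Proof in Appendix B.4.)*

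For Gaussian data, $s^2$ is the top eigenvalue of the covariance. Under OT, the spiked model of [1] therefore has loss $O(1)$ on the whole time interval, even when $k=d$.

### 4.3 The Distance Cost Gives a Universal Constant

Distance OT forbids transversal crossings at any pair of times. As a result, a qualitative assumption on the data is enough.

**Theorem 5 (A Loss of at Most One).** *Let $d\ge2$, and suppose $\nu$ is carried by a set of zero $(d-1)$-dimensional Hausdorff measure. Under distance OT, $x$ is a function of $z$, and*
$$\mathcal C_\pi=0,\qquad\Delta_\pi\le1 .$$
*For $I=[0,1]$, the optimal field $f^*$, given by Bayes' rule in (B.2), satisfies*
$$\mathbb E\|\varepsilon+f^*(\varepsilon)-x\|^2\le1 .$$
*Hence one Euler step produces a law within $2$-Wasserstein distance $1$ of $\nu$. (Proof in Appendix B.5.)*

The bounds do not depend on the dimension or on the scale, curvature or number of modes of the data. Any distribution meets the hypothesis after two of its coordinates are rounded to an arbitrarily fine grid. The field may then be very irregular, which is why Theorem 2 tracks Lipschitz constants.

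## 5 Explicit Examples Show That the Bounds Are Sharp

**Proposition 3 (Sharpness).** *There is a universal $c>0$ such that (a)–(d) hold for all large $d$, with normalized data.*

*(a) With $I=[0,1]$, some data has $\mathbb E\,\mathrm{Var}(\varepsilon\mid z)\ge c\log d$ under quadratic OT.*

*(b) With $I=[0.01,1]$, some data has $\Delta_\pi\ge cd$ under quadratic OT and $\Delta_\pi\le1$ under distance OT.*

*(c) With $I=[0.01,1]$ and quadratic OT, some data has $\Delta_\pi\ge cd^{0.94}$, although $\mathbb ED_{\rho/t}^2=O(\log d)$ for $\mathcal M=\operatorname{supp}\nu$ and $\rho=0.01\sqrt{\log d}$.*

*(d) With $I=[0,1]$, some data on two parallel hyperplanes has $\mathcal C_\pi+\Delta_\pi\ge cd$ under every distance OT coupling.*

*(e) With $I=[0,1]$ and any fixed $d\ge2$, a point mass at $x$ has $\Delta_\pi\to1$ as $\|x\|\to\infty$.*

*(Proof in Appendix C.)*

Part (a) matches Theorem 1. Part (b) shows that occlusion can make time conditioning necessary, and that the choice of cost matters. Part (c) shows that the order of $\rho$ in Theorem 3 cannot be reduced. Parts (d) and (e) match the hypothesis and the loss bound of Theorem 5.

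## 6 Related Work

**Time-blind models and noise-level estimation.** Sun et al. [4], Kadkhodaie et al. [6], Sahraee-Ardakan et al. [8] and Helbling et al. [1] explain blind models through concentration of the posterior over time. Shen [7] finds the minimax rates of the underlying estimation problem. These analyses take noise and data to be independent. In our setting the dependence between them carries the information, and Theorem 1 holds even when time cannot be estimated.

**Autonomous transport and OT couplings.** Lee et al. [9] prove that the time-blind flow for the independent coupling reaches the data law exactly, at a trajectory-dependent time, for smooth compact manifolds of codimension at least two. They also note the inequality $\mathbb E\|f^*\|^2\ge W_1^2$, which is the first half of our proof of Proposition 2. OT couplings are approximated in practice by mini-batch [10] and semidiscrete [11] solvers, and Energy Matching [12] combines OT pairing with a time-independent potential. Our results determine when such a pairing leaves a small time-blind loss.

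**Tools from optimal transport.** Lemma A.2 is the computation behind the transport proof of the Prékopa–Leindler inequality [14, 19], and its entropic counterpart is due to Kolesnikov [15]. The first step in the proof of Theorem 1 adapts the stability argument of Ambrosio and Gigli [16]. Lemma A.1 is a two-time relative of Mather's shortening lemma [20]. The regularity of transport rays is due to Caffarelli, Feldman and McCann [17]. Milne, Bilocq and Nachman [18] proved that these rays end on the data when it lies on a $C^1$ manifold of codimension at least two, and they proposed the field $W_1\nabla g$ used in Appendix B.4. Steps 1 and 2 of Appendix B.5 follow their argument under a weaker hypothesis. To our knowledge, the loss and sampling bounds drawn from it are new, as are Theorems 1–4.

## 7 Discussion

Under quadratic OT, the interpolant reveals where a path began and where it is heading. A time input is useful only for deciding how far the path goes, and this is unclear only when data lies on the way to other data. The coupling therefore acts on both terms of the decomposition. For Gaussian data it can reduce each from order $d$ to $O(1)$, so the additivity of the two effects observed with mini-batches in [1] does not extend to exact OT in general.

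Our results concern population losses. The bounds for general couplings are useful only when $\delta_\pi$ is small, which small mini-batches need not achieve. We prove a sampling guarantee only for the distance cost. Sampling guarantees for learned fields, and measurements of occlusion in image data, remain open.

## Appendix A. Proofs for Section 3: Recovering the Noise

### A.1 Notation and Standard Facts

We write $\gamma$ also for the Gaussian density, and $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$. We use the following results.

- **Brenier's theorem [13, 19].** If the source has a density and both laws have finite second moments, the quadratic OT coupling is unique. It is the only coupling induced by the gradient of a convex function.
- **McCann's change of variables [14, Section 4].** Let $D^2$ denote the Alexandrov Hessian. If $a$ is convex and $\nabla a$ pushes a density $p$ to $\gamma$, then $p=\gamma(\nabla a)\det D^2a$ holds $p$-almost everywhere. For any convex $c$ on an open convex set $\Omega$, we have $\int_\Omega\gamma(\nabla c)\det D^2c\le1$.
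- **The Gaussian Poincaré inequality.** A locally Lipschitz $F$ satisfies $\mathrm{Var}\,F(\varepsilon)\le\mathbb E\|\nabla F(\varepsilon)\|^2$.

**The potential.** Let $\nabla\psi$ be the optimal map from $\gamma$ to $\nu$. The convex function $\psi$ is finite everywhere, since $\gamma$ has full support. Put $\phi=\psi-\|\cdot\|^2/2$, and choose the additive constant so that $\mathbb E\phi(\varepsilon)=0$. The Poincaré inequality gives $\mathbb E\phi(\varepsilon)^2\le W^2$.

For any coupling, let $G=\psi(\varepsilon)+\psi^*(x)-\varepsilon\cdot x\ge0$, where $\psi^*$ is the convex conjugate. Under quadratic OT, $G=0$. The marginals are fixed, so in general $\mathbb EG=\delta_\pi/2$. The inequality $\psi(y)\ge x\cdot y-\psi^*(x)$ at $y=\varepsilon+w$ reads
$$\phi(\varepsilon+w)-\phi(\varepsilon)\ge u\cdot w-\tfrac12\|w\|^2-G\qquad\text{for all }w\in\mathbb R^d.\tag{A.1}$$

Under quadratic OT, monotonicity of $\nabla\psi$ gives $\|z_t-z_t'\|\ge(1-t)\|\varepsilon-\varepsilon'\|$ for any two paths. So for $0<t<1$, both $\varepsilon$ and $u=(z_t-\varepsilon)/t$ are Lipschitz functions of $z_t$. In particular $\mathcal C_\pi=0$. Since Lipschitz maps preserve null sets, $z_t$ has a density.

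**Posterior pairs.** A *posterior pair* consists of two triples $(\varepsilon,x,t)$ and $(\varepsilon',x',t')$ drawn independently from the conditional law given $z$. Each has the original law, they share the point $z$, and
$$\mathbb E\,\mathrm{Var}(V\mid z)=\tfrac12\mathbb E\|V-V'\|^2$$
for every square-integrable function $V$ of the triple.

**Lemma A.1 (Nearly Crossing Paths).** *For any two triples, put $w=\varepsilon'-\varepsilon$ and $h=z'-z$.*

*(i) We have*
$$\Big(1-\frac{t+t'}2\Big)\|w\|^2\le|t-t'|\,|\phi(\varepsilon)-\phi(\varepsilon')|+\|h\|\|w\|+G+G'.$$

*(ii) If $0<t\le t'$, then $r=t/t'$ lies in $[t,1]$, and both $\|x'-z_r\|$ and $\|(u-u')-(x-z_r)\|$ are at most $(\|w\|+\|h\|)/t'$.*

*Proof.* Note that $tu-t'u'=w-h$. Apply (A.1) to the first triple with increment $w$, and to the second with increment $-w$. Multiplying by $t$ and $t'$ and adding gives
$$(t-t')\big(\phi(\varepsilon')-\phi(\varepsilon)\big)\ge(w-h)\cdot w-\tfrac{t+t'}2\|w\|^2-tG-t'G',$$
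which implies (i). For (ii), $u'=ru+(h-w)/t'$. Hence $x'-z_r=(h-(1-t')w)/t'$ and $u-u'=(x-z_r)+(w-h)/t'$. ∎

### A.2 Identifiability of the Noise

**Lemma A.2 (Optimal Maps Agree on Overlaps).** *Let $T$ and $S$ be the optimal maps from densities $p$ and $q$ to $\gamma$. Then*
$$\int\sqrt{pq}\;e^{\|T-S\|^2/8}\le1 .$$

*Proof.* Write $T=\nabla a$ and $S=\nabla b$ with $a,b$ convex, and let $c=(a+b)/2$. Let $\Omega$ be the intersection of the interiors of the domains of $a$ and $b$. It contains almost every point of $\{pq>0\}$. The parallelogram law and the concavity of $\log\det$ give
$$\gamma(\nabla c)=\sqrt{\gamma(T)\gamma(S)}\;e^{\|T-S\|^2/8},\qquad\det D^2c\ge\sqrt{\det D^2a\,\det D^2b}.$$
By the change of variables formula, the integrand is at most $\gamma(\nabla c)\det D^2c$ almost everywhere on $\Omega$. This function has integral at most $1$. ∎

*Proof of Theorem 1.* Split $I$ into $M$ equal bins, and let $J$ be the bin containing $t$. Write $\mathbb E_j$ for expectation given $J=j$. Assume for now that $z$ has a density $\bar p$, as it does under quadratic OT. Let $p_j$ be the density of $z$ given $J=j$, and let $T_j$ be the optimal map from $p_j$ to $\gamma$.

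**Step 1: Knowing the bin is enough.** Put $y=T_J(z)$ and $w=y-\varepsilon$. Given $J=j$, both $y$ and $\varepsilon$ have law $\gamma$. Optimality of $T_j$ and then (A.1) give
$$\begin{aligned}0&\ge\mathbb E_j\big[\|z-y\|^2-\|z-\varepsilon\|^2\big]=\mathbb E_j\big[\|w\|^2-2t\,u\cdot w\big]\\&\ge\mathbb E_j\big[(1-t)\|w\|^2-2t(\phi(y)-\phi(\varepsilon))-2G\big].\end{aligned}$$
Both $\phi(y)$ and $\phi(\varepsilon)$ have conditional mean zero, and $t$ is independent of $\varepsilon$. So, with $t_j$ the midpoint of the bin,
$$\mathbb E_j\big[t(\phi(y)-\phi(\varepsilon))\big]=\mathbb E_j\big[(t-t_j)\phi(y)\big]\le\frac W{2M}.$$
Averaging over $j$ yields
$$\mathbb E\big[(1-t)\|T_J(z)-\varepsilon\|^2\big]\le W/M+\delta_\pi .\tag{A.2}$$

**Step 2: Forgetting the bin costs a logarithm.** Since $p_j\le M\bar p$, we have $p_j\le\sqrt M\sqrt{p_j\bar p}$. Lemma A.2 gives
$$\mathbb E\exp\big(\|T_J(z)-\bar T(z)\|^2/8\big)\le\sqrt M .\tag{A.3}$$

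**Step 3: Choosing the number of bins.** Under quadratic OT, $\delta_\pi=0$. For $\eta>0$ we have $\mathbb P(1-t<\eta)\le2\eta$, so (A.2) gives $\mathbb P(\|w\|>1)\le2\eta+W/(M\eta)$. Optimize over $\eta$, and apply Markov's inequality to (A.3):
$$\mathbb P\big(\|\bar T(z)-\varepsilon\|>1+r\big)\le2\sqrt{2W/M}+\sqrt M\,e^{-r^2/8}.$$
Taking $M=\lceil(1+W)^{1/2}e^{r^2/8}\rceil$ proves the tail bound, with constant $3\sqrt2<5$. Integrating the tail gives
$$a^2:=\mathbb E\big(\|\bar T(z)-\varepsilon\|-1\big)_+^2\le16\big(1+\log(5(1+W)^{1/4})\big)\le4\log(1+W)+42 .$$
The mean squared error is at most $(1+a)^2\le5+\frac54a^2$, which proves the second claim.

**Step 4: Arbitrary couplings.** Here $z$ may lack a density. Define $T_j$ and $\bar T$ from the law of $z+\sigma\xi$, where $\xi\sim\gamma$ is independent, and evaluate them at that point. Step 2 is unchanged. In Step 1, optimality now gives $\mathbb E_j[(z+\sigma\xi)\cdot w]\ge0$, so
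$$\mathbb E_j\big[\|z-y\|^2-\|z-\varepsilon\|^2\big]=-2\,\mathbb E_j[z\cdot w]\le4\sigma d .$$
Thus (A.2) holds with an extra term $4\sigma d$. Take $M=\lfloor1+W\rfloor$, and apply Jensen's inequality to (A.3):
$$\mathbb E\,\mathrm{Var}(\varepsilon\mid z)\le\mathbb E\|\bar T(z+\sigma\xi)-\varepsilon\|^2\le8\log M+2(1+\delta_\pi+4\sigma d)/\tau .$$
Let $\sigma\to0$. ∎

### A.3 Reduction to the Speed

*Proof of Proposition 1.* For a posterior pair, let $A=\|u\|\|u'\|-u\cdot u'\ge0$. Then
$$\|u-u'\|^2=(\|u\|-\|u'\|)^2+2A,\qquad\|\varepsilon-\varepsilon'\|^2=(t\|u\|-t'\|u'\|)^2+2tt'A .$$
By the first identity, the middle expression in the proposition equals $\mathbb EA$. By the second, $\tau^2\,\mathbb EA\le\mathbb E\,\mathrm{Var}(\varepsilon\mid z)$. ∎

## Appendix B. Proofs for Section 4: Controlling the Whole Loss

### B.1 The Characterization

*Proof of Theorem 2.* Divide all vectors by $\sqrt d$, and divide $\phi$, $G$ and the loss by $d$. This preserves Lipschitz constants and Lemma A.1. In these units, $\mathbb E\|u\|^4=O(1)$ and $\mathbb E[|\phi(\varepsilon)|+G]\to0$.

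Choose $\alpha_d\to0$ so that $|\phi(\varepsilon)|+G\le\alpha_d$ with probability $1-o(1)$, and call such paths *regular*. For two regular paths and times with $1-(t+t')/2\ge\theta>0$, Lemma A.1(i) gives
$$\|w\|\le\|h\|/\theta+\sqrt{2\alpha_d/\theta}.\tag{B.1}$$
Fix a small $\eta>0$ and put $B=\eta^{-1/4}$, so that $\mathbb P(\|u\|>B)=O(\eta)$. Below, $d$ is taken large after the other parameters are fixed.

**Step 1: Under (b), nearby points carry nearby velocities.** Take $c$ and $\mathcal M$ from (b). Call a triple *good* if its path is regular and
$$\|u\|\le B,\qquad t\in[\eta,1-\eta],\qquad x\in\mathcal M,\qquad D_c\le\eta .$$
A triple is good with probability $1-O(\eta)$.

Put $\zeta=\eta^2\min(c,\eta)/3$, and take two good triples with $t\le t'$ and $\|z-z'\|\le\zeta$. By (B.1), $\|w\|\le2\zeta/\eta$, so $(\|w\|+\|h\|)/t'\le\min(c,\eta)$. By Lemma A.1(ii), $z_r$ is within $c$ of $x'\in\mathcal M$. Hence $\|x-z_r\|\le D_c\le\eta$, and $\|u-u'\|\le2\eta$. With $\Lambda_0=2B/\zeta$, any two good triples therefore satisfy
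$$\|u-u'\|\le2\eta+\Lambda_0\|z-z'\| .$$

**Step 2: (b) implies (a).** Choose a maximal family of good triples whose points $z$ are pairwise at least $\eta/\Lambda_0$ apart. On this family, $z\mapsto u$ is $3\Lambda_0$-Lipschitz. By Kirszbraun's theorem it extends to $\mathbb R^d$ with the same constant. Let $f$ be this extension followed by projection onto the ball of radius $B$.

The point $z$ of any good triple is within $\eta/\Lambda_0$ of the family, so $\|f(z)-u\|\le6\eta$. By Cauchy–Schwarz, the other triples contribute at most $O(B^2\eta)+O(\sqrt\eta)$ to the loss. Hence $\mathcal L_{\rm TB}(f)=O(\sqrt\eta)$. Since $\eta$ is arbitrary, (a) follows.

**Step 3: (a) implies (b).** Take a $\Lambda$-Lipschitz $f$ with loss at most $\eta^4$. Call a path *fitted* if it is regular and $\int_0^1\|f(z_s)-u\|^2ds\le\eta^3$. A path is fitted with probability $1-O(\eta)$. Let $\mathcal M$ be the closure of the set of endpoints of fitted paths, and put $c=\eta^2/(5\Lambda+7)$.

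Consider a fitted path with $\|u\|\le B$, a time $t\ge\eta$, and $r\in[t,1]$ with $\operatorname{dist}(z_r,\mathcal M)\le c$. If $r>1-\eta$, then $\|x-z_r\|\le\eta B=\eta^{3/4}$.

Otherwise, choose a fitted path whose endpoint $x'$ satisfies $\|h\|\le2c$, where $h=x'-z_r$. Applying (B.1) at the times $r$ and $1$, with $\theta=\eta/2$, gives $\|w\|\le5c/\eta$. The two paths then stay close throughout:
$$\|z'_s-z_{rs}\|=\|(1-s)w+sh\|\le5c/\eta\qquad(0\le s\le1).$$
Consequently
$$\|u-u'\|\le\|u-f(z_{rs})\|+5\Lambda c/\eta+\|f(z'_s)-u'\| .$$
Take $L^2$ norms in $s$. Both paths are fitted and $r\ge\eta$, so the first and last terms each contribute at most $\eta$. Lemma A.1(ii) now gives
$$\|x-z_r\|\le2\eta+(5\Lambda+7)c/\eta=3\eta .$$
Thus $x\in\mathcal M$ and $D_c\le3\eta^{3/4}$ with probability $1-O(\eta)$. Since $\eta$ is arbitrary, (b) follows. ∎

### B.2 The Clearance Bound

*Proof of Theorem 3.* Take a posterior pair. Let $E$ be the event that $x,x'\in\mathcal M$ and that both $\varepsilon$ and $\varepsilon'$ are within $\rho/2$ of $\bar T(z)$. By Theorem 1, $\mathbb P(E^c)\le4\beta$.

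On $E$ we have $\|w\|\le\rho$ and $h=0$. Suppose $t\le t'$. By Lemma A.1(ii), $\operatorname{dist}(z_r,\mathcal M)\le\rho/t'\le\rho/t$, and therefore $\|u-u'\|\le D_{\rho/t}+\rho/t'$. Also $\|u-u'\|\le\|u\|+\|u'\|$. With $m=\min(\rho/t,\|u\|)$ and $m'=\min(\rho/t',\|u'\|)$, these bounds give $\|u-u'\|\le D_{\rho/t}+m+m'$. For either ordering of the times,
$$\|u-u'\|^2\,\mathbf 1_E\le3\big(D_{\rho/t}^2+(D'_{\rho/t'})^2+m^2+m'^2\big).$$
Half the expectation of the right side gives the first two terms of the theorem. By Cauchy–Schwarz, the complement contributes at most $\frac12(16\,\mathbb E\|u\|^4)^{1/2}(4\beta)^{1/2}$, which is the third. ∎

### B.3 Nonlinear Geometry

*Proof of Theorem 4.* Take a posterior pair, and put $a=\|w\|_2$ and $q(\varepsilon)=\operatorname{dist}(\varepsilon,\operatorname{Sec}(\mathcal M))$. Note that $\Gamma\ge1$, $\tau\le1/4$ and $W\le R+\sqrt d$.

**Step 1: The noise error controls the time error.** The two paths share $z$, so
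$$(t'-t)\varepsilon+tx-t'x'=(1-t')w .$$
Hence $|t-t'|\,q(\varepsilon)\le\|w\|$. The function $q$ is $1$-Lipschitz, so $\|q(\varepsilon)-\kappa\|_2\le1$. It follows that
$$\kappa\,\|t-t'\|_2\le a+1 .$$

**Step 2: The time error controls the noise error.** We have $\|\phi(\varepsilon)-\phi(\varepsilon')\|_2^2=2\,\mathbb E\,\mathrm{Var}(\phi(\varepsilon)\mid z)\le2W^2$. Lemma A.1(i) and Step 1 give
$$\tau a^2\le\sqrt2\,W\|t-t'\|_2+\delta_\pi\le\sqrt{2\Gamma}\,(a+1)+\delta_\pi .$$
Use $\sqrt{2\Gamma}\,a\le\tau a^2/2+\Gamma/\tau$, and then $1+2\sqrt{2\Gamma}/\tau\le\Gamma/\tau^2$, to obtain
$$a^2+1\le3\Gamma/\tau^2+2\delta_\pi/\tau .$$
With Step 1, this proves the bound on $\mathbb E\,\mathrm{Var}(t\mid z)$.

**Step 3: The velocity error.** We have $t'(u-u')=w+(t'-t)u$ and $\|u\|\le R+\sqrt d+(\|\varepsilon\|-\sqrt d)_+$. The last term has $L^2$ norm at most $1$, by the Poincaré inequality. Therefore
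$$\tau\|u-u'\|_2\le a+\sqrt\Gamma(a+1)+1\le2\sqrt\Gamma(a+1).$$
So $\mathcal C_\pi+\Delta_\pi\le4\Gamma(a^2+1)/\tau^2$, and Step 2 gives the stated bound.

**Step 4: Unions of subspaces.** For $N$ subspaces of dimension at most $d/4$, the set $\operatorname{Sec}(\mathcal M)$ lies in $N^2$ subspaces of codimension at least $m=\lceil d/2\rceil$. For $0<\theta<1$, the chi-square lower tail gives
$$\mathbb P\big(q(\varepsilon)^2\le\theta m\big)\le N^2(e\theta)^{m/2}.$$
The right side equals $1/2$ at $\theta=e^{-1}(2N^2)^{-2/m}$. Hence $\kappa^2\ge\theta m/4$, which is of order $d$ when $N=e^{O(d)}$. ∎

### B.4 Concentrated Data

By Kantorovich–Rubinstein duality [20], there is a $1$-Lipschitz function $g$ with $\mathbb Eg(x)-\mathbb Eg(\varepsilon)=W_1$. Under every distance OT coupling, $g(x)-g(\varepsilon)=\|u\|$ almost surely.

*Proof of Proposition 2.* Mollify $g$ to obtain smooth $1$-Lipschitz functions $g_n$ converging to it uniformly. For any coupling, $\int_0^1\nabla g_n(z_t)\cdot u\,dt=g_n(x)-g_n(\varepsilon)$. Thus
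$$\mathcal L_{\rm TB}(W_1\nabla g_n)\le\mathbb E\|u\|^2-2W_1\mathbb E[g_n(x)-g_n(\varepsilon)]+W_1^2\;\longrightarrow\;\delta_\pi+W^2-W_1^2 .$$
Now use a distance OT coupling as a competitor in the quadratic problem:
$$W^2\le W_1^2+\mathrm{Var}\big(g(x)-g(\varepsilon)\big)\le W_1^2+(s+1)^2 .\qquad∎$$

### B.5 The Distance Cost

*Proof of Theorem 5.* Let $\mathcal M$ be the set carrying $\nu$, and let $g$ be as in Appendix B.4. Since $\gamma(\mathcal M)=0$, the speed $S=\|u\|$ is almost surely positive. The function $g$ increases at unit rate along $[\varepsilon,x]$.

**Step 1: Ray directions are Lipschitz.** For $a>0$, let $E_a$ be the closed set of points $p$ such that $g(p+an)-g(p-an)=2a$ for some unit vector $n$. For such $p$,
$$g(p+an)-\|y-p-an\|\le g(y)\le g(p-an)+\|y-p+an\|,$$
with equality at $y=p$. So $g$ is differentiable at $p$, with gradient $n$. For $p,p'\in E_a$,
$$\begin{aligned}4a&=[g(p+an)-g(p'-an')]+[g(p'+an')-g(p-an)]\\&\le2\sqrt{a^2\|n+n'\|^2+\|p-p'\|^2}.\end{aligned}$$
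Since $\|n+n'\|^2=4-\|n-n'\|^2$, we get $\|n-n'\|\le\|p-p'\|/a$.

**Step 2: Rays end at the data.** If $x\in E_a$, then $\nabla g(x)=u/S$. So $\varepsilon$ lies on a line $p+\mathbb R\nabla g(p)$ with $p\in\mathcal M\cap E_a$. We show that the union of these lines is Lebesgue-null.

Cover $\mathcal M\cap E_a$ by subsets of diameters $r_i\le1$, with $\sum_i r_i^{d-1}$ arbitrarily small. Fix $s_0>0$. By Step 1, the points $p+s\nabla g(p)$ with $p$ in the $i$-th subset and $|s|\le s_0$ lie within $(1+s_0/a)r_i$ of one segment of length $2s_0$. They occupy volume $O(r_i^{d-1})$, with a constant depending only on $a,s_0,d$. Summing over $i$ shows that these segments form a null set, and we then let $s_0\to\infty$.

The sets $E_a$ increase as $a$ decreases. Hence, almost surely, $x$ belongs to none of them.

**Step 3: The loss.** At points of differentiability, define
$$\ell(p)=\sup\{s\ge0:\ g(p+s\nabla g(p))=g(p)+s\},$$
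and put $b(p)=p+\ell(p)\nabla g(p)$ when $\ell(p)$ is finite. The point $z$ is interior to $[\varepsilon,x]$, so $\nabla g(z)=u/S$. If $\ell(z)>\|x-z\|$, then $x$ lies in some $E_a$. By Step 2, $b(z)=x$ almost surely.

It follows that $u=(b(z)-z)/(1-t)$, so $\mathcal C_\pi=0$. Also $u=\big(g(b(z))-g(\varepsilon)\big)\nabla g(z)$, so
$$\Delta_\pi=\mathbb E\,\mathrm{Var}\big(g(\varepsilon)\mid z\big)\le\mathrm{Var}\,g(\varepsilon)\le1 .$$

**Step 4: One Euler step.** Let $I=[0,1]$, and label each ray by $\omega=(x,u/S)$. Observing $z$ is equivalent to observing $\omega$ and $\ell(z)=(1-t)S$. Given $(\omega,S)$, the latter is uniform on $[0,S]$. Bayes' rule gives
$$f^*(p)=F_{(b(p),\nabla g(p))}\big(\ell(p)\big)\,\nabla g(p),\qquad F_\omega(y)=\frac1{\mathbb E[S^{-1}\mid\omega,\ S\ge y]} .\tag{B.2}$$
By Rademacher's theorem, $g$ is almost surely differentiable at $\varepsilon$. There $\nabla g(\varepsilon)=u/S$, $b(\varepsilon)=x$ and $\ell(\varepsilon)=S$. Hence
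$$\|\varepsilon+f^*(\varepsilon)-x\|=F_\omega(S)-S .$$

Fix $\omega$. Let $Q$ be the conditional quantile function of $S$, and put $H(v)=(1-v)^{-1}\int_v^1Q$. A harmonic mean is at most the arithmetic mean, so
$$Q(v)\le F_\omega(Q(v))\le\mathbb E[S\mid\omega,\ S\ge Q(v)]\le H(v).$$
Differentiation gives $((1-v)H^2)'=(H-Q)^2-Q^2$ almost everywhere, and $(1-v)H(v)^2\le\int_v^1Q^2\to0$ as $v\to1$. Integrating yields the classical mean residual life identity
$$\int_0^1(H-Q)^2=\mathrm{Var}(S\mid\omega).$$
Since $S=g(x)-g(\varepsilon)$ and $\omega$ determines $x$,
$$\mathbb E\|\varepsilon+f^*(\varepsilon)-x\|^2\le\mathbb E\,\mathrm{Var}\big(g(\varepsilon)\mid\omega\big)\le1 .\qquad∎$$

## Appendix C. Proofs for Section 5: The Examples

### C.1 The Logarithm Is Necessary

*Proof of Proposition 3(a).*

**Step 1: Construction.** Put $M=\lfloor d^{1/8}\rfloor$, $L=M^4$, $A=\sqrt{\log M}$, and $L_j=L(1+j/M)$ for $1\le j\le M$. Let $\theta_j$ be the $j/M$ quantile of $\mathcal N(0,1)$, for $j<M$. Choose constants $c_j$ so that the lines $L_js-c_j$ and $L_{j+1}s-c_{j+1}$ meet at $s=\theta_j$. Set
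$$\phi(y)=\max_j\,(L_jy_1-c_j+Ay_{j+1}),\qquad x=\varepsilon+\nabla\phi(\varepsilon).$$
By Brenier's theorem this is a quadratic OT coupling. If $J$ is the maximizing index, then $u=L_Je_1+Ae_{J+1}$. Since $L\le\sqrt d$, the data is normalized.

Let $J_0$ index the quantile interval containing $\varepsilon_1$, so that $J_0$ is uniform on $\{1,\dots,M\}$. With probability at least $1-1/M$, the point $\varepsilon_1$ is at least $M^{-2}$ from every $\theta_j$. In that case line $J_0$ exceeds the other lines by at least $L/M^3=M$. Also $2A\max_{j\le M}|\varepsilon_{j+1}|<M$ with probability $1-o(1)$. So with probability $1-o(1)$ we have $J=J_0$, and $z$ equals
$$\tilde z=\varepsilon+t(L_{J_0}e_1+Ae_{J_0+1}).$$

**Step 2: The index is hidden.** Given $\varepsilon_1$, the coordinate $\tilde z_1$ is uniform on $[\varepsilon_1,\varepsilon_1+L_{J_0}]$. Given $\tilde z_1$ as well, the other coordinates are standard Gaussian, shifted by a vector of norm at most $A$. So the law of $\tilde z$ given $\varepsilon_1$ has average relative entropy at most $O(1)+A^2/2$ with respect to $\mathcal N(0,L^2)\otimes\mathcal N(0,I_{d-1})$.

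The mutual information between $J_0$ and $\tilde z$ is therefore at most $\frac12\log M+O(1)$. By Fano's inequality and Step 1, any guess of $J$ from $z$ succeeds with probability at most $1/2+o(1)$.

**Step 3: Recovering the noise would reveal the index.** Given an estimator $\hat\varepsilon(z)$, guess the $j\le M$ that maximizes $(z-\hat\varepsilon(z))_{j+1}$. This guess is correct whenever $\|\hat\varepsilon-\varepsilon\|<tA/\sqrt2$. Since $\mathbb P(t\ge1/4)=3/4$, Step 2 gives $\|\hat\varepsilon-\varepsilon\|^2\ge A^2/32$ with probability at least $1/4-o(1)$. ∎

### C.2 Occlusion and Near-Occlusion

*Proof of Proposition 3(b) and (c).* Let $L=\sqrt d$, $\tau=0.01$ and $0\le m\le8\sqrt{\log d}$. Put $a=(L,0)$ and $b=(2L,m)$, and take
$$\nu=\tfrac12(\delta_a+\delta_b)\otimes\mathcal N(0,I_{d-2}).$$
Quadratic OT fixes the last $d-2$ coordinates, so we work in the plane. It sends $y=(\varepsilon_1,\varepsilon_2)$ to $b$ if $Ly_1+my_2>0$, and to $a$ otherwise.

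**Step 1: The two families of paths overlap.** Fix $z$ in the rectangle $[3\tau L,4\tau L]\times[-1,1]$, which has area $2\tau L$. For large $d$ the following hold.

- The times with $z_1-tL\in[-2,-1]$ form an interval of length $1/L$ in $[\tau,1/2]$. For these, $y=(z-ta)/(1-t)$ lies in $[-4,-1]\times[-2,2]$ and is sent to $a$.
- The times with $z_1-2tL\in[1,2]$ form an interval of length $1/(2L)$ in $[\tau,2\tau]$. For these, $y=(z-tb)/(1-t)$ has $y_1\in[1,4]$ and $|y_2|\le2+3\tau m$, and is sent to $b$.

Each family contributes at least $c_1L^{-1}e^{-9\tau^2m^2}$ to the density at $z$, for a universal $c_1>0$. The first has $u_1\le L+4$, and the second has $u_1\ge2L-4$. Any value $f(z)$ is thus at least $L/3$ from all velocities of one family. Integrating over the rectangle and using $\mathcal C_\pi=0$,
$$\Delta_\pi\ge c\,d\,e^{-9\tau^2m^2}.$$
Taking $m=0$ proves (b), because Theorem 5 applies to this $(d-2)$-dimensional data.

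**Step 2: A small shift removes the occlusion.** Take $m=8\sqrt{\log d}$, so that $\Delta_\pi\ge cd^{1-0.0576}$. The event $\|y\|\le m/4$ has probability $1-d^{-2}$. On this event, a path to $a$ stays far from $b$. A path to $b$ has first coordinate within $m/8$ of $L$ only at times $r=1/2+o(1)$. Its second coordinate is then at least $(3/8-o(1))m$, so it stays more than $m/8$ from $a$.

Hence $D_{m/8}\le m/8$ on this event. The complement contributes $O(1)$ to $\mathbb ED_{m/8}^2$, by Cauchy–Schwarz. Since $\rho/t\le m/8$, this proves (c). ∎

### C.3 The Limits of the Distance Cost

*Proof of Proposition 3(d).* Let $L=\sqrt d$ and $\nu=\frac12(\delta_L+\delta_{2L})\otimes\mathcal N(0,I_{d-1})$. The one-dimensional optimal cost is attained by moving only the first coordinate. Since $\|u\|\ge|u_1|$, every distance OT coupling fixes the other coordinates. Condition on them, which leaves the marginal laws of $\varepsilon_1$ and $x_1$ unchanged.

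For $j=1,2$, the event $\{|\varepsilon_1|\le1,\ x_1=jL\}$ has conditional probability at least $0.68-0.5=0.18$. It contributes at least $0.18/(2L+1)$ to the density of $z_1$ throughout $[1,L]$. Velocities from the two events differ by at least $L-2$. Every time-blind field therefore has loss at least $cL^2$. ∎

*Proof of Proposition 3(e).* Let $n=u/\|u\|$, which is a function of $z$. In polar coordinates around $x$, the speed $\|u\|$ given $z$ has density proportional to
$$s^{d-2}\,e^{-(s-x\cdot n)^2/2}\,\mathbf 1\{s\ge\|x-z\|\}.$$
Fix $\varepsilon$ and $t>0$, and let $\|x\|\to\infty$. Then $x\cdot n\to\infty$ and $x\cdot n-\|x-z\|\to\infty$. By dominated convergence, the variance of this density tends to $1$. Fatou's lemma gives $\liminf\Delta_\pi\ge1$, and Theorem 5 gives the matching upper bound. ∎
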